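# Somewhat Adaptive Search in Every Dimension

Claude

*Autonomous unpublished manuscript*

### A Realisation for Functions with a Convex Cap

**Abstract.** Somewhat Adaptive Search (SAS) has the record values of Pure Adaptive Search, with at most β expected evaluations between records. Baritompa, Zhang, Mladineo, Wood and Zabinsky realised it for a class of functions of one variable. We realise it in every dimension, for Lipschitz functions which are convex below a known level, satisfy a growth condition there, and on the boundary are at least a second known level above the minimum. Apart from the costs of finding the convex part and crossing the region around it, β is polynomial in the dimension and in the logarithms of two condition numbers. Those costs vanish for convex programs with the growth condition, if the objective can be evaluated just outside the feasible region. We also show that Simplicial Pure Localisation Search is SAS on the higher dimensional witch's hat, but only with β exponential in the dimension.

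**Key words:** Global optimisation, adaptive search, records, localisation, complexity.

## 1. Introduction

Pure Adaptive Search (PAS) draws each new point uniformly from the region where the objective is below its best known value. On Lipschitz problems its expected iteration count grows at most linearly with the dimension [10, 16]. Because that region is unknown, Baritompa, Zhang, Mladineo, Wood and Zabinsky [2] proposed a weaker ideal, Somewhat Adaptive Search (SAS). An SAS algorithm may spend β evaluations, on average, on each record, but its record values must have exactly the law of those of PAS.

They realised this ideal by Pure Localisation Search (PLS), a stochastic form of the Piyavskii–Shubert algorithm [11, 14]. Their result concerns the class $\mathcal C_h$ of 1-Lipschitz functions on $[-1,1]$ which equal $|x|$ on the "cap" $[-h,h]$ and are at least $h$ on the remaining "brim". It gives $\beta=6+26/h$ [2, Theorem 4.1 and Corollary 4.1]. In higher dimensions they had numerical evidence that Simplicial PLS is SAS on an analogous function, and they raised the possibility that β is polynomial in the dimension.

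Later work has taken three routes. Bulger and Wood [4] analysed a further idealised algorithm, Hesitant Adaptive Search. Malherbe and Vayatis [9] studied Spherical PLS under the name LIPO. They proved nearly geometric convergence at a sharp minimum, with a rate constant which decays at least exponentially with the dimension. Finally, random walks give polynomial approximations to PAS on convex programs [13], and related polynomial algorithms [3]. A walk in the improving region does not give SAS, however. It evaluates the objective there many times, and these evaluations set records of their own, with the wrong law.

Can SAS itself be realised in many dimensions with polynomial β? Our idea is to examine the improving region only from outside. To decide whether a point lies in a level set, we approach it along a ray, in steps which provably cannot set a record. A random walk can then move through the improving region without any evaluation being made in it. We call the resulting algorithm Outer Localisation Search (OLS).

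We apply OLS to functions with a convex cap, a Lipschitz brim and a known boundary level, and to convex programs which can be evaluated just outside the feasible region. When the minimisers have volume zero, its records are exactly those of PAS (Theorem 3.1). Under a growth condition it is SAS, with β polynomial apart from explicit terms for finding the cap and crossing the brim (Theorem 4.1). The growth condition holds for sharp minima, convex polynomials and smooth strongly convex functions. The polynomial has high degree, so this is a complexity result and not a practical proposal.

We also extend the result of [2], for their own algorithm, to every dimension. On the $n$-dimensional witch's hat of height $h$, the best β for Simplicial PLS lies between $(2/h)^n/(15n)$ and $(c/h)^n$, for an absolute constant $c$ (Theorem 5.1). Thus at $h=1$ Simplicial PLS needs exponential β, while OLS attains polynomial β.

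Section 2 recalls SAS and describes our problems. Section 3 defines OLS, Section 4 links it to SAS, and Section 5 treats Simplicial PLS.

## 2. Somewhat Adaptive Search (SAS)

We consider the problem

$$\text{(P)}\qquad \min_{x\in S} f(x),$$

where $S\subset\mathbf R^n$ is a known convex body of diameter at most $d$, and $f$ is Lipschitz with known bound $M$. Let $x_*$ be a minimiser, and let $y_*$ and $y^*$ be the least and greatest values of $f$ on $S$. Write $S_a=\{x\in S:f(x)\le a\}$ and $\lambda$ for volume. By $\operatorname{poly}(t)$ we mean $ct^c$ for an absolute constant $c$, which may change from line to line.

Only function values are available, and every evaluation counts as an iteration. A *record* is an evaluation at a feasible point which is lower than all earlier such evaluations. Let $R(k)$ be the epoch of the $k$th record, and put $I_k=R(k)-R(k-1)$. Let $N^*(y)$ be the number of evaluations required to find a feasible point with value at most $y$.

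DEFINITION 2.1 ([2]). An algorithm is SAS with bound $\beta\ge1$ if

(i) $E[I_k]\le\beta$ for all $k\ge2$, and

(ii) its record values have the same joint law as the values $W_1,W_2,\dots$ of PAS.

These conditions alone do not imply the inequality $E[N^*_{SAS}(y)]\le\beta E[N^*_{PAS}(y)]$ stated in [2, Theorem 2.1], whose proof uses a conditional form of (i). For example, run PAS on $f(x)=x$ over $[0,1]$, and put $q_k=P[W_k>1/2]>0$. Whenever $W_k>1/2$, repeat the last evaluation $\lfloor1/q_k\rfloor$ times. This is SAS with $\beta=2$, yet $E[N^*(1/2)]\ge\sum_kq_k\lfloor1/q_k\rfloor=\infty$. We therefore prove our bounds on $N^*$ directly.

DEFINITION 2.2. Problem (P) is *admissible* if its minimisers have volume zero and it is of one of the following two kinds.

(i) A *hat problem*. Levels $h_0<h\le\infty$ are known. The cap $K=\{x\in S:f(x)<h\}$ is convex, $f$ is convex on $K$, and $y_*<h_0\le f(x)$ for all $x\in\partial S$. We put

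$$p=\frac{\lambda\{f<h_0\}}{\lambda(S)},\qquad B=1+\frac{Md}{h-h_0},\qquad H=h_0-y_*.$$

(ii) A *relaxable convex program*. Here $f$ is convex on $S$, and is $M$-Lipschitz and can be evaluated on a known neighbourhood of $S$. Infeasible evaluations are counted as iterations, but are not records. We put $K=S$, $h=\infty$, $p=B=1$ and $H=y^*-y_*$.

A hat problem may have any number of local minima on its brim $S\setminus K$. It will be evaluated only on $S$.

DEFINITION 2.3. An admissible problem has *growth constant* $A\ge1$ if, for all $u,v\in K$, the function $t\mapsto f(u+t(v-u))$ is Lipschitz with constant

$$A\,\bigl(\max\{f(u),f(v)\}-y_*\bigr)$$

on $\{t\in[0,2]:u+t(v-u)\in K\}$.

The algorithm will not need to know $A$. In the following examples, $\gamma=\max\{f(u),f(v)\}-y_*$.

1. If $f(x)-y_*\ge\mu|x-x_*|$ on $K$, then $|v-u|\le2\gamma/\mu$, so $A=2M/\mu$ serves. In particular, each member of $\mathcal C_h$ is a hat problem with $h_0=h/2$ and $A=2$.
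2. If $f$ is a polynomial of degree $q$ on $K$, then Lagrange interpolation at $t=0,1/q,\dots,1$ gives $A=q(4e)^q$, whatever the coefficients.
3. If $\mu I\preceq\nabla^2f\preceq LI$ on $K$, then $|v-u|^2\le8\gamma/\mu$. The derivative in $t$ is at most $\gamma$ in modulus somewhere on $[0,1]$, so $A=1+16L/\mu$ serves.

We shall use two standard observations. Contracting a level set towards $x_*$ gives

$$\lambda(S_{y_*+s\gamma})\ge s^n\lambda(S_{y_*+\gamma})\qquad(0<s\le1,\ \ y_*<y_*+\gamma<h).\tag{1}$$

Letting $s\uparrow1$ shows that the level surfaces in the cap have volume zero. Consequently, within the cap, the ratios of the volumes of successive PAS level sets are independent and uniform on $(0,1)$. For $0<\epsilon<H$ it follows, as in [16], that

$$E\bigl[\#\{k:\epsilon<W_k-y_*<H\}\bigr]=\ln\frac{\lambda(S_{y_*+H})}{\lambda(S_{y_*+\epsilon})}\le n\ln\frac H\epsilon.\tag{2}$$

## 3. Outer Localisation Search (OLS)

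Throughout this section and the next, (P) is admissible. We describe three subroutines and then assemble them.

### Probing a level set from outside

Let $o$ be the best known point and $\alpha=f(o)$. We are given a level $a>\alpha$, with $a\le h_0$ for a hat problem, and an ellipsoid $\mathcal E\supseteq S_a$. The Lipschitz steps below are those of Piyavskii–Shubert removal, known along a ray as sphere tracing [7].

DEFINITION 3.1. *The probe of a point $x$, with tolerance $\tau\in(0,1)$.*

**Initial Step:** Put $\eta=\tau(a-\alpha)$. Answer "out" if $x\notin S\cap\mathcal E$, and "in" if $x=o$. Otherwise let $z$ be the last point of $S\cap\mathcal E$ on the ray from $o$ through $x$.

For a relaxable program with $z\in\partial S$, evaluate $f$ at an infeasible point within $\eta/(2M)$ of $z$, chosen by a fixed rule. Answer "in" if the value is at most $a+\eta/2$.

Let $z(t)$ be the point of $[z,o]$ at distance $t$ from $z$. Put $\ell=|z-x|$ and $t_0=0$.

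**Iterative Step:** For $i=0,1,\dots$, evaluate $\phi_i=f(z(t_i))-a$.

(i) If $z(t_i)\in K$ and $\phi_i\le\eta$, answer "in".

(ii) Otherwise, if $t_i=\ell$, answer "out".

(iii) Otherwise put $t_{i+1}=\min\{\ell,\ t_i+\phi_i/s_i\}$, where

$$s_i=\begin{cases}(\phi_{i-1}-\phi_i)/(t_i-t_{i-1}),&\text{if } i\ge1\text{ and }z(t_{i-1})\in K,\\ M,&\text{otherwise.}\end{cases}$$

The probe is deterministic. Whether an evaluated point lies in $K$ is seen from its value.

FACT 1. *Every feasible point evaluated by the probe has value at least $a$. The answer "out" implies $x\notin S_a$, and the answer "in" implies $x\in o+(1+\tau)(S_a-o)$.*

*Suppose also that $t\mapsto f(o+t(v-o))$ is $V$-Lipschitz on $[0,1]$ for every $v\in K\cap\mathcal E$, where $V\ge\eta$. Then the probe uses at most $B+5+\log_2(V/\eta)$ evaluations.*

*Proof.* We first check that $f(z)\ge a$ whenever $z$ is evaluated. If $z$ is interior to $S$, the points just beyond it lie in $S\setminus\mathcal E$, where $f>a$. If $z\in\partial S$ in a hat problem, then $f(z)\ge h_0\ge a$. If $z\in\partial S$ in a relaxable program, the infeasible value exceeded $a+\eta/2$, so $f(z)>a$.

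Whenever step (iii) is reached, $\phi_i>0$. Once a point $z(t_j)$ lies in $K$, so does the whole segment from it to $o$, and $f$ is convex there. Let $\ell'$ be the length of this segment, for the first such $j$. Since $f(o)<a$, convexity gives

$$s_i\ge\phi_i/\ell'>0\qquad(i>j)\tag{3}$$

whenever step (iii) is reached. By the Lipschitz bound or by convexity, as appropriate,

$$\phi_{i+1}\ge\phi_i-s_i(t_{i+1}-t_i)\ge0.$$

This proves the first assertion.

An answer "out" at step (ii) means that $f(x)>a+\eta$ or $f(x)\ge h>a$. An answer "in" means that $x$ lies between $o$ and a point of $K$ with value at most $a+\eta$. Convexity then gives $f(o+(x-o)/(1+\tau))\le a$.

It remains to count. A step from the brim which is not truncated at $\ell$ has length at least $(h-h_0)/M$. Hence at most $B+1$ points of the brim are evaluated.

In the cap we adapt Radzik's product argument for Newton's method [12]. If $i>j$ and step (iii) is carried out at both $i$ and $i+1$, then

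$$\frac{\phi_{i+1}}{\phi_i}+\frac{s_{i+1}}{s_i}=1,\qquad\text{so}\qquad\phi_{i+1}s_{i+1}\le\tfrac14\phi_is_i.$$

Initially $\phi_{j+1}s_{j+1}\le V^2/\ell'$. By (3), $\phi_is_i\ge\eta^2/\ell'$ as long as the probe continues. So at most $3+\log_2(V/\eta)$ points of the cap are evaluated. There is at most one infeasible evaluation. □

### Rounding and sampling with probes

Put $\rho=(n+1)\sqrt n$. For an ellipsoid $\mathcal E$, let $\mathcal E'$ be $\mathcal E$ shrunk about its centre by the factor $\rho$. We say that $\mathcal E$ *rounds* a convex body $G$ if $\mathcal E'\subseteq G\subseteq\mathcal E$. The next result is from Grötschel, Lovász and Schrijver [6, Sections 4.3 and 4.4, and Theorem 4.6.1].

FACT 2. *Let a convex body $G$ lie in the unit ball and contain a known ball of radius $r$. Suppose that an oracle, given $x$ and $\epsilon>0$, correctly asserts either that $x\notin G$ or that $x$ is within $\epsilon$ of $G$. Then a deterministic algorithm finds an ellipsoid rounding $G$. The number of calls, and $\ln(1/\epsilon)$ in each call, are at most $\operatorname{poly}(n+\ln(1/r))$.*

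In coordinates where $\mathcal E$ is the unit ball, the probe with $\tau=\epsilon/2$ is such an oracle for $S_a$. We also fix an ellipsoid $\mathcal E_S$ rounding $S$, which costs no evaluations.

For sampling we use the grid walk of Applegate and Kannan [1], with the rare exhaustive correction of Göbel, Liu, Manurangsi and Pappik [5]. We give the details because the probe is approximate, while the density must be exactly constant.

FACT 3. *Given an ellipsoid rounding $G=S_a$, we can generate a random point $X\in\mathbf R^n$ whose density is constant on $G$, with $P[X\in G]\ge1/(2e^8)$. The expected number of probes, and $1/\tau$ in each probe, are at most $\operatorname{poly}(n)$. No other evaluations are made.*

*Proof.* Choose coordinates in which $G$ contains the unit ball and lies in the concentric ball of radius $\rho$. Let

$$g(x)=\min\{t\ge1:x\in tG\}.$$

This function is convex and 1-Lipschitz. Put $\sigma=n^{-3/2}$. Take a cube centred at the origin, made up of $N=\lceil2\rho/\sigma\rceil^n$ cells of side $\sigma$. It contains $G$, its diameter $D$ satisfies $4\le D\le\operatorname{poly}(n)$, and each cell has diameter $1/n$.

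For a cell with centre $v$, probe $v/t$ for $t=1,1+1/n,1+2/n,\dots$, with $\tau=1/(2\rho Dn)$. Let $t(v)$ be the first value answered "in". By Fact 1,

$$t(v)\le g(v)+1/n\le D,\qquad g(v)\le t(v)(1+2\rho\tau)\le t(v)+1/n.$$

Define

$$w(v)=\exp\bigl(-2n\max\{0,\ t(v)-1-2/n\}\bigr),\qquad F(x)=e^{-2n(g(x)-1)}.$$

For $x$ in the closed cell we have $|t(v)-g(x)|\le2/n$, so

$$F(x)\le w(v)\le e^8F(x).\tag{4}$$

In particular, $w(v)=1$ for every cell which meets $G$.

Let $\pi$ be the distribution on cells proportional to $w$, and let $X$ be uniform in a cell drawn from $\pi$. Its density is constant on $G$. Moreover,

$$\int_{\mathbf R^n} F=\lambda(G)\Bigl(1+\int_1^\infty nt^{n-1}e^{-2n(t-1)}\,dt\Bigr)\le2\lambda(G),$$

so (4) gives $P[X\in G]\ge1/(2e^8)$.

To draw from $\pi$, consider the lazy reversible walk which proposes each cell $v'$ sharing a face with $v$ with probability $1/(4n)$, and accepts with probability $\min\{1,w(v')/w(v)\}$.

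We use the isoperimetric inequality for log-concave functions [8]. If a convex body of diameter $D$ is cut into two parts, the integral of such a function over the cut is at least $1/D$ times the smaller of its integrals over the parts. Apply this to $F$ and a union of cells. On a common face, $F\le\min\{w(v),w(v')\}$. Together with (4), this shows that the conductance of the walk is at least $\Phi=\sigma/(4e^8nD)$.

By [15], the law $\nu$ of the walk after $m$ steps from a fixed cell satisfies

$$|\nu/\pi-1|\le(1-\Phi^2/2)^m/\min\pi.$$

Here $\min\pi\ge e^{-2nD}/N$. So some $m\le\operatorname{poly}(n)$, depending only on $n$, ensures that $\nu\le(1+1/N)\pi$.

With probability $1-1/N$, take the cell reached after $m$ steps. With probability $1/N$, compute all the weights, and from them $\pi$ and $\nu$, and draw from the probability distribution

$$N\bigl(\pi-(1-1/N)\nu\bigr).$$

The resulting cell has law exactly $\pi$. On average at most $m+2$ weights are computed, each with at most $nD$ probes. □

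### The algorithm

DEFINITION 3.2. *Outer Localisation Search (OLS).*

**Initial Step:** For a hat problem, evaluate independent uniform points of $S$ until one has value below $h_0$. For a relaxable program, evaluate one uniform point. Call the last point $o_1$ and its value $\alpha_1$. Put $\alpha_0=h_0$ in the first case, and $\alpha_0=\alpha_1+Md$ in the second.

**Iterative Step** (stage $k=1,2,\dots$): Put $\Delta_k=\alpha_{k-1}-\alpha_k$ and

$$(\mathcal E,b)=\begin{cases}(\mathcal E_S,\ Md),&k\le2,\\(\mathcal E_{k-2},\ \alpha_{k-2}-\alpha_k),&k\ge3.\end{cases}$$

All probes in this stage use $o=o_k$ and this $\mathcal E$. Carry out rounds $j=0,1,\dots$ as follows.

(i) *Choose a level.* Put $a=\alpha_k+2^{-j}\Delta_k$ and $\theta=(a-\alpha_k)/b$.

(ii) *Round.* Find an ellipsoid rounding $S_a$ by Fact 2, starting from

$$o_k+\theta(\mathcal E'-o_k)\subseteq S_a\subseteq\mathcal E.\tag{5}$$

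When $j=0$, store this ellipsoid as $\mathcal E_{k-1}$.

(iii) *Try a point.* Generate $X$ by Fact 3, and evaluate it if $X\in S$. If $X$ is feasible and $f(X)<\alpha_k$, put $o_{k+1}=X$ and $\alpha_{k+1}=f(X)$, and end the stage.

Note that $S_a$ is convex, since $a<h$, and that $0<\theta\le1$. For $k\le2$, (5) follows from the Lipschitz bound. For $k\ge3$, it follows from convexity, because $\mathcal E_{k-2}$ rounds $S_{\alpha_{k-2}}$.

THEOREM 3.1. *For every admissible problem, the sequence of record points of OLS, with all evaluations taken into account, has the same law as the sequence of points of PAS.*

*Proof.* During the initial step each record is uniform on the improving region. After it, by Fact 1, no probe sets a record.

Given the history before a round of stage $k$, the point $X$ has constant density on $S_a\supseteq\{x\in S:f(x)<\alpha_k\}$. Given also that the round succeeds, $X$ is therefore uniform on the improving region.

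It remains to see that each stage ends. Put $\gamma_k=\alpha_k-y_*$, which is almost surely positive. If $2^{-j}\Delta_k\le\gamma_k/n$, then (1) gives $\lambda(S_a)\le e\lambda(S_{\alpha_k})$. Hence

$$\text{each round with } j\ge\log_2(n\Delta_k/\gamma_k)\text{ succeeds with probability at least }1/(2e^9).\tag{6}$$

This completes the proof. □

## 4. Linking OLS to SAS

We now bound the time between records, uniformly over all records.

THEOREM 4.1. *For every admissible problem with growth constant $A$, in any dimension, OLS is SAS with*

$$\beta=\frac1p+\beta_0,\qquad\beta_0=B\cdot\operatorname{poly}\Bigl(n+\ln A+\ln\frac{Md}H\Bigr).$$

*In particular, a relaxable convex program with growth constant $A$ has $\beta=\operatorname{poly}(n+\ln A+\ln(Md/H))$.*

COROLLARY 4.1. *Let $0<\epsilon<H$.*

(i) *For an admissible problem with growth constant $A$,*

$$E[N^*_{OLS}(y_*+\epsilon)]\le1/p+\beta_0\bigl(2+n\ln(H/\epsilon)\bigr).$$

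(ii) *For every admissible problem, with no growth condition,*

$$E[N^*_{OLS}(y_*+\epsilon)]\le1/p+B\cdot\operatorname{poly}\bigl(n+\ln(Md/\epsilon)\bigr).$$

Before the proofs we need one more fact. Let $\mathcal F_k$ be the history up to the evaluation of $o_k$, with $\mathcal F_0$ and $\mathcal F_{-1}$ trivial. Put $\gamma_0=H$. Given $\mathcal F_{k-1}$, the point $o_k$ is uniform on $S_{y_*+\gamma_{k-1}}$. Define

$$U_k=\ln\frac{\gamma_{k-1}}{\gamma_{k-1}-\gamma_k},\qquad Z_k=\ln\frac{\gamma_{k-1}}{\gamma_k},\qquad Z_0=0.$$

Thus $U_k$ is large after an unusually small improvement, and $Z_k$ after an unusually large one.

FACT 4. *For $k\ge1$ and $t>0$, we have $P[U_k>t\mid\mathcal F_{k-1}]\le ne^{-t}$. If the problem has growth constant $A$, then for every integer $m\ge1$,*

$$P[Z_k>m\ln(1+A)\mid\mathcal F_{k-1}]\le n2^{-m}.$$

*Proof.* By (1), the first probability is at most $1-(1-e^{-t})^n\le ne^{-t}$.

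For the second, apply Definition 2.3 to a segment which is doubled $m$ times. For $u,v\in K$ and $u'=u+2^{-m}(v-u)$, this gives

$$f(v)-y_*\le(1+A)^m\bigl(\max\{f(u),f(u')\}-y_*\bigr).\tag{7}$$

Choose $v\in K$ with $f(v)=y_*+\gamma_{k-1}$, and consider the convex set

$$G=\{x\in S:f(x)-y_*<(1+A)^{-m}\gamma_{k-1}\}.$$

By (7), no $u\in G$ has $u'\in G$.

Let $\hat G$ be the convex hull of $G$ and $v$, and contract $\hat G$ towards $v$ by the factor $1-2^{-m}$. Each point of the image lies on a segment $[v,u']$ with $u\in G$. If that point belonged to $G$, then so would $u'$, by convexity. So the image is disjoint from $G$, and

$$\lambda(G)\le\bigl(1-(1-2^{-m})^n\bigr)\lambda(\hat G)\le n2^{-m}\lambda(S_{y_*+\gamma_{k-1}}).\qquad\square$$

*Proof of Theorem.* Condition (ii) of SAS follows from Theorem 3.1. For condition (i), let $T_0$ be the number of evaluations in the initial step, so that $E[T_0]=1/p$. Let $T_k$ be the number in stage $k$.

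*The cost of a stage.* Let $V_k\ge\max\{b,\gamma_k\}$ be determined by $\mathcal F_k$ and be a valid choice of $V$ in Fact 1 for stage $k$. In round $j$ we have $1/\theta\le2^jV_k/\Delta_k$, and a probe with tolerance $\tau$ has $\eta=\tau2^{-j}\Delta_k$. When $\mathcal E$ is mapped to the unit ball, the inner ellipsoid in (5) becomes a ball of radius $\theta/\rho$.

By Facts 1–3, the expected number of evaluations in round $j$, given the history before it, is therefore at most

$$B\cdot\operatorname{poly}\bigl(n+j+\ln(V_k/\Delta_k)\bigr).$$

Since $\Delta_k\le V_k$, (6) shows that the number of rounds beyond $\log_2(nV_k/\gamma_k)$ has a geometric tail with an absolute parameter. Summing over the rounds gives

$$E[T_k\mid\mathcal F_k]\le B\cdot\operatorname{poly}\Bigl(n+\ln\frac{V_k}{\Delta_k}+\ln\frac{V_k}{\gamma_k}\Bigr).\tag{8}$$

The choice $V_k=Md$ is always valid, and (8) does not use the growth condition.

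*Removing the dependence on $k$.* Let $k\ge3$ and $m=\lceil\log_2\rho\rceil$. Take $v\in K\cap\mathcal E$, and let $u$ be the centre of $\mathcal E$. Both $u$ and $u+2^{-m}(v-u)$ lie in $\mathcal E'\subseteq S_{\alpha_{k-2}}$. So (7) gives $f(v)-y_*\le(1+A)^m\gamma_{k-2}$. Applying Definition 2.3 to $o_k$ and $v$, we may take

$$V_k=(1+A)^{m+1}\gamma_{k-2}.$$

For $k\le2$ take $V_k=Md$. With $\Lambda=(m+1)\ln(1+A)+\ln(Md/H)$, we then have, for every $k\ge1$,

$$\ln\frac{V_k}{\Delta_k}\le\Lambda+Z_{k-1}+U_k,\qquad\ln\frac{V_k}{\gamma_k}\le\Lambda+Z_{k-1}+Z_k.$$

Here we used $\Delta_k\ge\gamma_{k-1}-\gamma_k$, which also holds for $k=1$.

By Fact 4, each moment of fixed order of $Z_{k-1}$, $Z_k$ and $U_k$, given $\mathcal F_{k-2}$, is at most $\operatorname{poly}(n+\ln A)$. Hence (8) yields

$$E[T_k\mid\mathcal F_{k-2}]\le\beta_0\qquad(k\ge1),\tag{9}$$

with $\beta_0$ of the stated form.

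*From stages to records.* Let $J$ be the number of records in the initial step. It is determined by the points preceding $o_1$, so it is independent of $o_1$ and of all the stages. If $k\le J$ then $I_k\le T_0$, and otherwise $I_k=T_{k-J}$. Thus $E[I_k]\le1/p+\beta_0$. □

*Proof of Corollary.* We have

$$N^*(y_*+\epsilon)=T_0+\sum_{k\ge1}T_k\mathbf 1\{\gamma_k>\epsilon\},$$

and $\sum_{k\ge1}P[\gamma_k>\epsilon]\le n\ln(H/\epsilon)$ by (2).

For (i), the terms with $k=1,2$ have mean at most $\beta_0$. For $k\ge3$, the event $\gamma_k>\epsilon$ implies $\gamma_{k-2}>\epsilon$. By (9), the $k$th term then has mean at most $\beta_0P[\gamma_{k-2}>\epsilon]$. Summing gives (i).

For (ii), use (8) with $V_k=Md$. When $\gamma_k>\epsilon$, both logarithms in (8) are at most $\ln(Md/\epsilon)+U_k$. By the first part of Fact 4, the $k$th term has mean at most

$$B\cdot\operatorname{poly}\bigl(n+\ln(Md/\epsilon)\bigr)\,P[\gamma_{k-1}>\epsilon].$$

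Summing gives (ii). □

The polynomial in (ii) cannot be replaced by the linear bound of PAS. Zhang, Zhang, Qi and Lin [17] show that randomised algorithms using only values need $\Omega(n^2/\log n)$ evaluations to reach accuracy $n^{-1/2}$, for convex functions with bounded Lipschitz constant on the unit ball. Their examples are positively homogeneous, so infeasible evaluations give no extra information. PAS needs only $O(n\log n)$ iterations on these problems.

## 5. The Witch's Hat in Higher Dimensions

We now settle the questions raised by the experiments in [2, Section 5]. Identify $\mathbf R^n$ with the vectors $x=(x^{(0)},\dots,x^{(n)})$ whose coordinates sum to zero. Put $g(x)=\max_ix^{(i)}$, and let $S=\{g\le1\}$, a regular simplex.

For $0<h\le1$, let $\mathcal C_h^n$ consist of the functions on $S$ which satisfy $f(x)-f(z)\le g(x-z)$, agree with $g$ on $hS$, and are at least $h$ elsewhere. It contains the witch's hat $\min\{g,h\}$, and $\mathcal C_h^1$ is the class $\mathcal C_h$.

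Given evaluated points $x_1,\dots,x_k$ with least value $\alpha$, Simplicial PLS draws its next point uniformly from

$$L_k=\{z\in S:\ g(x_i-z)\ge f(x_i)-\alpha\ \text{ for all }i\le k\}.$$

The removed simplices are scaled here to match the slope of the hat, as $M=1$ does in one dimension. The lower bound below also holds for smaller removal regions.

THEOREM 5.1. *There is an absolute constant $c$ such that the following hold for all $n\ge1$ and $0<h\le1$.*

(i) *For $f\in\mathcal C_h^n$, the expected number of non-record evaluations in the whole run of Simplicial PLS is at most $(c/h)^n-1$. Hence it is SAS with $\beta=(c/h)^n$.*

(ii) *For the witch's hat, every valid β for Simplicial PLS is at least $(2/h)^n/(15n)$.*

*Proof.* (i) Since $L_k$ contains the improving region, the record points have the law of PAS, as in [2, Theorem 3.1]. Each $I_k$ is at most one more than the total number of non-records, so it suffices to bound that number.

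A value below $h/2$ is found after at most $(2/h)^n$ evaluations on average. Let $u_1,u_2,\dots$ be the record points from that one onwards, and consider only the non-records after $u_1$. The points $u_k/g(u_k)$ are independent and uniform on $\partial S$. The successive decrements of $\ln g(u_k)$, starting from $\ln(h/2)$, are independent of these points and of each other. They are exponential with mean $1/n$.

Call a record $u$ an *anchor of type $i$* if

$$u^{(i)}=g(u),\qquad u^{(j)}\le\Bigl(1-\frac1{2n}\Bigr)g(u)\quad(j\ne i).$$

On the $i$th facet, the $n$ numbers $1-x^{(j)}$, $j\neq i$, are nonnegative with sum $n+1$. So a record is an anchor of type $i$ with probability

$$\frac1{n+1}\Bigl(1-\frac1{2(n+1)}\Bigr)^{n-1}\ge\frac1{2(n+1)}.$$

Let $\kappa$ be the first index by which all types have appeared. Then $E[\kappa]\le2(n+1)^2$. Put $r=g(u_\kappa)/(4n(n+1))$.

After $u_\kappa$ is found, consider $z$ with $\alpha<g(z)\le r$. Choose $i$ with $z^{(i)}=g(z)$, and an anchor $u$ of type $i$ among $u_1,\dots,u_\kappa$. Then $u^{(i)}-z^{(i)}<g(u)-\alpha$. For $j\ne i$ we have $z^{(j)}\ge-nr$, so

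$$u^{(j)}-z^{(j)}\le g(u)-2(n+1)r+nr<g(u)-\alpha.$$

Thus $z$ has been removed. Before $u_\kappa$ is found, $\alpha>r$. Almost surely, therefore, every non-record under consideration has $g>r$. We count these in two cases, with $\alpha$ the best value at the time of evaluation.

*Case 1: $g<2\alpha$.* This requires $\alpha>r/2$. Whether $g(u_k)>r/2$ is known when $u_k$ is found, and the expected number of such records is at most

$$E[\kappa]+n\ln(8n(n+1))=O(n^2).$$

An evaluation which falls in $2\alpha S$ is a record with conditional probability at least $2^{-n}$. So this case contributes $O(n^22^n)$ on average.

*Case 2: $g\ge2\alpha$.* Divide these points among the shells $s<g\le2s$, for $s=h/2,h/4,\dots$, and the brim $g>h$, for which we put $s=h$. If $u$ precedes $v$ in the same group, then

$$g(u-v)\ge f(u)-\alpha\ge s/2.$$

Let $Q=S\cap(-S)$. Within a group, the sets $u+(s/4)Q$ therefore have disjoint interiors. They lie in $(9s/4)S$ for a shell, and in $(5/4)S$ for the brim.

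Now $\lambda(Q)\ge2^{-n}\lambda(S)$. Indeed, the mean of $\lambda(S\cap(2x-S))$ over $x\in S$ is $2^{-n}\lambda(S)$. By the Brunn–Minkowski inequality and the symmetry of $S$, this function is greatest at $x=0$. So a shell holds at most $18^n$ points, and the brim at most $(10/h)^n$. At most $1+\log_2(h/r)$ shells are used, and this number has mean $O(E[\kappa]/n+\ln(2n))=O(n)$.

The total is at most $(2/h)^n+(10/h)^n+O(n^22^n+n18^n)$, which proves (i).

(ii) Put $q=(h/2)^n$ and $N=N^*(h/2)$. Before epoch $N$, each removed simplex has volume at most $q\lambda(S)$. Hence, for $kq<1$,

$$P[N=k+1\mid N>k]\le\frac q{1-kq},$$

and induction gives $P[N>k]\ge1-kq$.

At most one record has value $h$, and the expected number with value in $(h/2,h)$ is $n\ln2$. By Markov's inequality, $P[R(3n+1)<N]\le(\ln2)/3<1/4$. Therefore

$$4n\beta\ \ge\ 1+3n\beta\ \ge\ E[R(3n+1)]\ \ge\ \sum_{k\ge0}\max\{0,\ \tfrac34-kq\}\ \ge\ \frac9{32q}.$$

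This gives $\beta\ge1/(15nq)$. □

Finally, we compare the two algorithms on the witch's hat. It is a hat problem with $M=1$ and $d=2(n+1)$. Since $|x|\le(n+1)g(x)$, it has growth constant $A=2(n+1)$. Taking $h_0=nh/(n+1)$, Theorem 4.1 shows that OLS is SAS with

$$\beta\le e\,h^{-n}+h^{-1}\operatorname{poly}\bigl(n+\ln(1/h)\bigr),$$

using only feasible evaluations. For $n=1$ this is weaker than $6+26/h$ by a polylogarithmic factor, so the gain lies in the dimension and in the class of functions. For the simplicial cone, $h=1$, the bound is polynomial in $n$, whereas Simplicial PLS requires $\beta\ge2^n/(15n)$.

We do not know whether polynomial β can be attained for all convex programs with a growth constant when there is no known boundary level and infeasible evaluations are forbidden.
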